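\documentclass[10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Conjugate Reading and Writing Curves: The Asymptotic Rate Distortion Region of Private Read Update Write}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private read update write (PRUW) under Hamming distortion, where users with different distortion budgets share one stored model. Vithana and Ulukus achieved reading and writing costs that approach $2(1-D)$ at distortion $D$. We determine the optimal costs for every family of budgets, in the limit of many submodels, many non-colluding databases and a large field. The converse covers all schemes with one round of queries and no communication between databases, including nonlinear schemes with unlimited storage. In this limit, the slopes of optimal reading and writing curves at complementary distortions are H\"older conjugates. For a single pair of budgets, the minimum total cost is $2-D_r-D_w+2(1-D_r-D_w)^+$, which can be half of the previous cost. However, if the same storage also serves lossless users at minimum total cost, then $2(1-D)$ cannot be improved at any distortion.
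\end{abstract}

\section{Introduction}

In federated submodel learning (FSL) \cite{niu}, a user trains only the part of a model that matches its data. Both the identity of this submodel and the update reveal information about that data. Private read update write (PRUW) \cite{jj,icc,journal} hides them by keeping the model in coded form at $N$ non-colluding databases. For large $N$, the schemes in these works download about two symbols and upload about two symbols per parameter of the submodel.

Learning algorithms tolerate some missing parameters and updates. Vithana and Ulukus \cite{source} therefore allowed Hamming distortions $D_r$ and $D_w$ in the reading and writing phases. For even $N\geq4$, they achieved the costs
\begin{align}\label{linear}
C_R=\frac{2(1-D_r)}{1-\frac2N},\qquad C_W=\frac{2(1-D_w)}{1-\frac2N};
\end{align}
odd $N$ is treated in \cite[Theorem~3]{journal}. The two phases are optimized separately within one family of schemes, and no lower bound on other schemes is given.

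The known converses do not decide whether \eqref{linear} is optimal. Jia and Jafar \cite{jj} trade the lossless reading cost against the lossless writing cost, and show that their total cost is within a factor of two of the optimum for large $N$. The converse in \cite{rdcds} concerns lossless reading and updating without index privacy. In private information retrieval, tradeoffs between storage and download are known for separately MDS-coded messages \cite{bu}, and bounds for general storage are given in \cite{tian,gzt}. Lossy retrieval from one static server is studied in \cite{yak}.

In this work, we find how far \eqref{linear} can be improved when the number of submodels, the number of databases and the field are large, and reading takes one round. We allow any family of user classes, each with its own budgets. The costs of all classes turn out to be governed by one nondecreasing function $\kappa$. A parameter at relative position $x$ costs $1/(1-\kappa(x))$ to read and $1/\kappa(x)$ to write. Readers skip one end of the submodel, and writers skip the other. The tradeoff \eqref{linear} corresponds to $\kappa\equiv\frac12$. Most of the work lies in the converse, which extracts such a function from an arbitrary scheme.

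Our contributions are 1) the exact asymptotic cost region for every family of budgets, 2) a scheme with a smaller total cost than \eqref{linear} for every even $N\geq4$ and $0<D_r+D_w<2$, over any field with at least $2N-2$ elements, and 3) the exact asymptotic penalty for designing the storage without knowing the budgets, which is a factor of $2$ in general and $\frac43$ when $D_r=D_w$.

\section{Problem Formulation}

There are $N$ databases, which neither collude nor communicate, and $M$ submodels $W_1,\dots,W_M\in\mathbf F_q^L$. As in \cite{journal}, the initial submodels and the updates are independent and uniform. Database $n$ holds $S_n$, whose size is not restricted. Any private or common randomness of the databases is part of the initial storage. Users belong to classes $j\in\mathcal J$, and class $j$ has budgets $(D_{r,j},D_{w,j})\in[0,1]^2$. The setting of \cite{source} has one class.

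At each time, one user arrives with a public class, a private index $\theta$ and fresh private randomness $F$. It sends database $n$ a query $Q_n$, which is a function of $(\theta,F)$, and receives an answer $A_n$, which is a function of $(Q_n,S_n)$. From $\theta$, $F$ and $A=(A_1,\dots,A_N)$ it forms an estimate $\hat W_\theta$. It then obtains an update $\Delta$, and computes an approximation $\hat\Delta$ and messages $U_1,\dots,U_N$ from $(\theta,F,A,\Delta)$. Database $n$ replaces $S_n$ by a function of $(S_n,Q_n,U_n)$. These maps are arbitrary maps between finite sets. They may depend on the time and on the classes seen so far. The following conditions must hold for every sequence of classes and indices.

\emph{Correctness:} A write replaces $W_\theta$ by $W_\theta+\hat\Delta$ and leaves the other submodels unchanged. The current model is always a function of $(S_1,\dots,S_N)$.

\emph{Distortion:} Let $d_H$ be the fraction of positions in which two vectors differ. A user of class $j$ must have
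\begin{align}
\mathbb E\,d_H(W_\theta,\hat W_\theta)\leq D_{r,j},\qquad \mathbb E\,d_H(\Delta,\hat\Delta)\leq D_{w,j}.
\end{align}

\emph{Privacy and security:} The view of a database consists of its initial storage and everything it has received. Its distribution must not depend on the indices, the updates or the initial model. In addition, $S_n$ must be independent of the current model.

\emph{Costs:} The lengths of $A_n$ and $U_n$, in $q$-ary symbols, are determined by $Q_n$. The reading cost $C_{R,j}$ is the expected total length of the answers to a user of class $j$, divided by $L$, in the worst case over sequences of classes and indices. The writing cost $C_{W,j}$ is defined in the same way from the $U_n$, and the total cost is $C_{T,j}=C_{R,j}+C_{W,j}$. As in \cite{source}, queries are not counted. In our scheme their length does not depend on $L$.

The family $\mathcal J$ may be infinite. We call finite numbers $(C_{R,j},C_{W,j})_{j\in\mathcal J}$ \emph{asymptotically achievable} if, for every $\epsilon>0$, every $M$ and every finite subfamily, there are schemes over arbitrarily large fields whose costs exceed these numbers by at most $\epsilon$. Here $N$ and $L$ may be chosen freely. The scheme in \cite{source} needs $q>N$, so its large-$N$ limit also uses large fields.

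\section{Main Results}

A \emph{profile} is a nondecreasing function $\kappa:(0,1)\to[0,1]$. With $1/0=\infty$, define
\begin{align}
\Gamma_r(\kappa,D)=\int_0^{1-D}\frac{dx}{1-\kappa(x)},\qquad
\Gamma_w(\kappa,D)=\int_D^1\frac{dx}{\kappa(x)}.
\end{align}

\begin{theorem}\label{region}
The costs $(C_{R,j},C_{W,j})_{j\in\mathcal J}$ are asymptotically achievable if and only if there is a profile $\kappa$ such that
\begin{align}\label{main}
C_{R,j}\geq\Gamma_r(\kappa,D_{r,j}),\qquad C_{W,j}\geq\Gamma_w(\kappa,D_{w,j}),\qquad\text{for all } j\in\mathcal J.
\end{align}
\end{theorem}

Theorem~\ref{region} follows from two results for finite parameters.

\begin{theorem}\label{scheme}
Let $N\geq4$ and $q\geq2N-2$. Let $\kappa$ be a profile whose values are multiples of $\frac1{N-2}$, and consider finitely many classes for which the integrals in \eqref{main} are finite. For every $M$ and $L$, there is a scheme that stores $ML$ symbols per database and has
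\begin{align}\label{ach}
C_{R,j}=\frac{\Gamma_r(\kappa,D_{r,j})}{1-\frac2N}+O\Big(\frac{N^2}{L}\Big),\qquad
C_{W,j}=\frac{\Gamma_w(\kappa,D_{w,j})}{1-\frac2N}+O\Big(\frac{N^2}{L}\Big).
\end{align}
\end{theorem}

Let $R_q$ be the rate distortion function of a uniform $q$-ary symbol. That is,
\begin{align}
R_q(D)=1-D\log_q(q-1)+D\log_qD+(1-D)\log_q(1-D)
\end{align}
for $D\leq1-\frac1q$, and $R_q(D)=0$ otherwise. It satisfies $1-D-\frac1{\log_2q}\leq R_q(D)\leq1-D$.

\begin{theorem}\label{converse}
Consider $J$ classes and positive weights $\mu_1,\nu_1,\dots,\mu_J,\nu_J$. Put $a_j=R_q(D_{r,j})$, $b_j=R_q(D_{w,j})$ and
\begin{align}\label{loads}
\rho(x)=\sum_j\mu_j1_{\{x<a_j\}},\qquad \omega(x)=\sum_j\nu_j1_{\{x>1-b_j\}}.
\end{align}
There is a constant $c$, depending only on the weights, such that every scheme, for any $N$, $M$, $L$ and $q$, satisfies
\begin{align}\label{weighted}
\sum_j\big(\mu_jC_{R,j}+\nu_jC_{W,j}\big)\geq\int_0^1\Big(\sqrt{\rho(x)}+\sqrt{\omega(x)}\Big)^2dx-cM^{-1/6}.
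\end{align}
\end{theorem}

We now state three consequences. The first is for the setting of \cite{source}. We write $y^+=\max\{y,0\}$.

\begin{corollary}\label{single}
For one class, $(C_R,C_W)$ is asymptotically achievable if and only if $C_R\geq1-D_r$, $C_W\geq1-D_w$ and
\begin{align}
(C_R-1+D_r)(C_W-1+D_w)\geq\big((1-D_r-D_w)^+\big)^2.
\end{align}
The minimum asymptotically achievable total cost is
\begin{align}\label{opt}
C_T^*(D_r,D_w)=2-D_r-D_w+2(1-D_r-D_w)^+.
\end{align}
For even $N\geq4$ and $q\geq2N-2$, the total cost $C_T^*/(1-\frac2N)$ is achieved as $L\to\infty$.
\end{corollary}

\begin{remark}
Let $\sigma=D_r+D_w$. Apart from the common factor $1/(1-\frac2N)$, the total cost in \eqref{linear} is $4-2\sigma$. Ours is $4-3\sigma$ for $\sigma\leq1$, and $2-\sigma$ for $\sigma\geq1$.
\end{remark}

Next, let every point of $[0,1]^2$ be a class, and let the costs be given by two finite curves $C_R(D_r)$ and $C_W(D_w)$. We call an asymptotically achievable pair of curves \emph{optimal} if no other such pair is pointwise smaller or equal.

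\begin{corollary}\label{conjugate}
The optimal pairs are exactly the pairs $(\Gamma_r(\kappa,\cdot),\Gamma_w(\kappa,\cdot))$ that are finite. In particular, every optimal pair satisfies
\begin{align}\label{holder}
\frac1{|C_R'(D)|}+\frac1{|C_W'(1-D)|}=1\qquad\text{for almost every }D.
\end{align}
\end{corollary}

Thus either curve of an optimal pair determines the other. The last consequence shows when the linear tradeoff is the right one.

\begin{corollary}\label{universal}
The following statements hold for asymptotically achievable costs.
\begin{enumerate}
\item If a class with budgets $(0,0)$ has total cost at most $4+\delta$, then every class has $C_{R,j}\geq2(1-D_{r,j})-\sqrt\delta$ and $C_{W,j}\geq2(1-D_{w,j})-\sqrt\delta$.
\item The least $\beta$ for which all budgets in $[0,1]^2$ can be served together, at total costs at most $\beta C_T^*(D_r,D_w)$, is $2$.
\item If only the budgets with $D_r=D_w$ are to be served, the least such $\beta$ is $\frac43$.
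\end{enumerate}
\end{corollary}

\begin{remark}
We do not determine the optimum for fixed $N$, $M$ or $q$. There, Theorems~\ref{scheme} and~\ref{converse} differ by the factor $1/(1-\frac2N)$, the rounding of the profile, the term $cM^{-1/6}$, and the gap between $R_q(D)$ and $1-D$.
\end{remark}

\section{Overview of the Scheme and the Converse}

The scheme builds on the code of Jia and Jafar \cite{jj}. For an integer $k$, which we call the level, this code reads $N-2-k$ parameters or writes $k$ parameters with one symbol per database. The scheme in \cite{source} uses the middle level at every position. We let the level increase along the submodel, so that each phase spends its distortion on the positions that are most expensive for it.

For example, take $N=6$, level $1$ on the first half of each submodel and level $3$ on the second half. A user with budgets $(\frac12,\frac12)$ reads the first half and writes the second. Its total cost is $2$, against $3$ in \eqref{linear}. A lossless user of the same storage pays $8$ instead of $6$.

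A general scheme has no levels, and it may encode many submodels jointly. The converse creates substitutes for levels by revealing the storage in layers, starting with the most redundant information. It then has two steps. 1) The uploads must pay for the redundancy of the layers that hold the updates. 2) Answers drawn from a layer with little redundancy must contain much interference. We let different classes write to different submodels. Because the index is private, every reader pays for the worst of these classes in each layer. This is why one profile constrains all classes.

\section{Proposed Scheme}

\subsection{Proof of Theorem~\ref{scheme}}

Position $i\in\{1,\dots,L\}$ has level $k_i=(N-2)\kappa$ if $\kappa$ is constant on $(\frac{i-1}L,\frac iL)$. The remaining positions, of which there are at most $N-2$, have level $1$. The positions form at most $2N$ runs of equal level.

A user with budgets $(D_r,D_w)$ reads the first $\lceil(1-D_r)L\rceil$ positions and writes the last $\lceil(1-D_w)L\rceil$ positions. All other entries of $\hat W_\theta$ and $\hat\Delta$ are zero. Both budgets are therefore met for all data. Since the integrals are finite and $N\geq4$, every position that is read has $k_i\leq N-3$, and every position that is written has $k_i\geq1$.

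Choose distinct $\alpha_1,\dots,\alpha_N\in\mathbf F_q$ and a set $\mathcal F$ of $N-2$ further elements. Following \cite{source}, assign constants $f_i\in\mathcal F$ to the positions cyclically. Then any set $B$ of at most $N-2$ consecutive positions has distinct constants. For $i\in B$, let
\begin{align}
e_{B,i}(z)=\prod_{i'\in B\setminus\{i\}}\frac{z-f_{i'}}{f_i-f_{i'}}.
\end{align}

\emph{Storage:} For each $m$ and $i$, database $n$ stores $s_{m,i}(\alpha_n)$, where the polynomial $s_{m,i}$ satisfies
\begin{align}\label{inv}
\deg s_{m,i}\leq k_i+1,\qquad s_{m,i}(f_i)=W_{m,i}.
\end{align}
Initially these polynomials are independent and uniform subject to \eqref{inv}. As $k_i+1\leq N-1$, the storage determines the model.

\emph{Reading phase:} For each $m$ and each $f\in\mathcal F$, the user draws a uniform symbol $Z_{m,f}$ and sets
\begin{align}
g_{m,f}(z)=1_{\{m=\theta\}}+(z-f)Z_{m,f}.
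\end{align}
The query to database $n$ consists of the $M(N-2)$ values $g_{m,f}(\alpha_n)$. In each run of level $k$, the positions to be read are cut into subpackets of $N-2-k$ consecutive positions, of which the last may be shorter. For a subpacket $B$, database $n$ returns the value at $\alpha_n$ of
\begin{align}
A_B(z)=\sum_{i\in B}e_{B,i}(z)\sum_{m=1}^Mg_{m,f_i}(z)s_{m,i}(z).
\end{align}
The degree is at most $(|B|-1)+1+(k+1)\leq N-1$. The user interpolates $A_B$ and obtains $A_B(f_i)=W_{\theta,i}$ for each $i\in B$.

\emph{Writing phase:} In each run of level $k$, the positions to be written are cut in the same way into subpackets of $k$ positions. For a subpacket $B$, the user draws a uniform symbol $Z_B$ and sends database $n$ the value at $\alpha_n$ of
\begin{align}
u_B(z)=\sum_{i\in B}e_{B,i}(z)\Delta_i+Z_B\prod_{i\in B}(z-f_i).
\end{align}
For all $m$ and all $i\in B$, the database adds $g_{m,f_i}(\alpha_n)u_B(\alpha_n)$ to $s_{m,i}(\alpha_n)$. The polynomial $g_{m,f_i}u_B$ has degree at most $k+1$, and its value at $f_i$ is $1_{\{m=\theta\}}\Delta_i$. Hence \eqref{inv} holds for the updated model.

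\emph{Privacy and security:} Fix the initial model, the indices and the updates. Every symbol in the view of a database is masked by its own independent uniform symbol, so the view is uniform. The current storage is a function of the view, and the current model is a function of the fixed data. All the requirements follow.

\emph{Costs:} Each subpacket costs $N$ symbols. A position of level $k$ in a full subpacket thus costs $\frac N{N-2-k}$ to read and $\frac Nk$ to write. The short subpackets and the exceptional positions account for $O(N^2)$ symbols. Summing over the positions gives \eqref{ach}.

\begin{remark}
In contrast to \cite{source}, a user does not choose which positions it drops. Their location can still be hidden. Rotate all submodels by one uniform shift in $\mathbb Z_L$, and store two additive shares of the shift at two databases. Each user downloads these $2\lceil\log_qL\rceil$ additional symbols. Given the view of any one database, all parameters are then equally likely to be dropped.
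\end{remark}

\subsection{Achievability in Theorem~\ref{region}}

Let $\kappa$ satisfy \eqref{main}, and fix finitely many classes. Cut $(0,1)$ at the points $1-D_{r,j}$ and $D_{w,j}$, and replace $\kappa$ on each piece by its average. The result is a profile, and by Jensen's inequality no integral in \eqref{main} increases. Round its finitely many values down to multiples of $\frac1{N-2}$. As $N\to\infty$, the integrals converge to their values before rounding. Theorem~\ref{scheme}, with large $N$ and then large $L$, gives the required schemes for every $q\geq2N-2$.

\section{Converse}

Fix a scheme. Entropies are measured in units of $L$ $q$-ary symbols, so a uniform submodel has entropy $1$. By Fano's inequality at each position and concavity, any random vectors $X,\hat X\in\mathbf F_q^L$ satisfy
\begin{align}\label{fano}
\mathbb E\,d_H(X,\hat X)\leq D\quad\Longrightarrow\quad H(X|\hat X)\leq1-R_q(D).
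\end{align}
The only privacy property that we use is that the distribution of each $Q_n$ does not depend on $\theta$.

Let $M_j=\lfloor(M-1)\nu_j/\sum_i\nu_i\rfloor$ and $M_{\min}=\min_jM_j$. The integral in \eqref{weighted} is at most $2\sum_j(\mu_j+\nu_j)$. By enlarging $c$, we may therefore assume that $M_{\min}\geq1$. Split the first $T=\sum_jM_j$ indices into consecutive groups $\mathcal M_1,\dots,\mathcal M_J$ of sizes $M_1,\dots,M_J$. At each time $m\in\mathcal M_j$, let a user of class $j$ access submodel $m$ with update $\Delta^{[m]}$. Since $T<M$, submodel $M$ is not written.

From now on, $S=(S_1,\dots,S_N)$ and $W=(W_1,\dots,W_M)$ denote the storage and the model after time $T$. Let $G_0$ consist of the initial model, the initial storage and the private randomness of these $T$ users. Given $G_0$, their queries are fixed, and $S_n$ is a function of the messages uploaded to database $n$. Hence
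\begin{align}\label{upload}
\sum_nH(S_n|G_0)\leq\sum_jM_jC_{W,j}.
\end{align}

\subsection{Layers of the Storage}

Fix an integer $K\geq2$. For $k=1,\dots,K-1$, let $G_k=(G_{k-1},V_k)$, where $V_k$ maximizes
\begin{align}\label{potential}
H(S|G_{k-1},V)-\frac kK\sum_nH(S_n|G_{k-1},V)
\end{align}
over all finite random variables $V$ produced by a channel from $(S,G_{k-1})$. The maximum exists. Indeed, for each value of $G_{k-1}$, the supremum is the upper concave envelope of a continuous function of the distribution of $S$, and Carath\'eodory's theorem applies. Finally, let $G_K=(G_{K-1},S)$.

This chain is an entropic analogue of the Harder--Narasimhan filtration \cite{hn} and of the principal partition of a polymatroid \cite{fuj}. Inequality \eqref{hyper} below is the information form of hypercontractivity \cite{nair}. Lemma~\ref{layers} uses the copy argument of \cite{zy}; a related device was applied to private retrieval in \cite{tian}.

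Comparing $V_k$ with a constant in \eqref{potential} gives
\begin{align}\label{redundant}
I(S;G_k|G_{k-1})\leq\frac kK\sum_nI(S_n;G_k|G_{k-1}).
\end{align}
This also holds for $k=K$, by subadditivity of entropy. Comparing $V_k$ with $(V_k,V)$ gives, for every finite $V$ and $1\leq k<K$,
\begin{align}\label{hyper}
I(S;V|G_k)\geq\frac kK\sum_nI(S_n;V|G_k).
\end{align}
This is trivial for $k=0$.

\begin{lemma}\label{layers}
Let $Y=(Y_1,\dots,Y_N)$, where $Y_n$ is a function of $S_n$. For $0\leq k<K$,
\begin{align}
H(Y|G_k)\geq\sum_{l=k}^{K-1}\frac lK\sum_n\big(H(Y_n|G_l)-H(Y_n|G_{l+1})\big).
\end{align}
\end{lemma}

\begin{IEEEproof}
Fix $l$. Draw $V$ from the conditional distribution of $G_{l+1}$ given $(Y,G_l)$, conditionally independently of $S$. Then $(Y,G_l,V)$ has the same distribution as $(Y,G_l,G_{l+1})$. Therefore
\begin{align}
I(S;V|G_l)&=I(Y;V|G_l)=H(Y|G_l)-H(Y|G_{l+1}),\\
I(S_n;V|G_l)&\geq I(Y_n;V|G_l)=H(Y_n|G_l)-H(Y_n|G_{l+1}).
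\end{align}
Apply \eqref{hyper}, sum over $l\geq k$, and use $H(Y|G_K)=0$.
\end{IEEEproof}

We now define the profile of the scheme. For $0\leq k\leq K$, let
\begin{align}
h_{j,k}=\frac1{M_j}H\big(W_{\mathcal M_j}\,\big|\,W_{\mathcal M_1},\dots,W_{\mathcal M_{j-1}},G_k\big).
\end{align}
These numbers lie in $[0,1]$ and do not increase with $k$. By correctness, $h_{j,K}=0$. Set $x_0=0$ and $x_k=1-\max_jh_{j,k}$ for $k\geq1$. Then $0=x_0\leq x_1\leq\dots\leq x_K=1$. Define
\begin{align}\label{profile}
\kappa(x)=\frac kK\qquad\text{for }x_k<x\leq x_{k+1},\quad 0\leq k<K.
\end{align}

\subsection{Writing Cost}

\begin{lemma}\label{write}
The profile \eqref{profile} satisfies
\begin{align}
\sum_jM_jC_{W,j}\geq\sum_jM_j\int_{1-b_j}^1\frac{dx}{\kappa(x)+\frac1K}.
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $m\in\mathcal M_j$. The submodels $W_{1:m-1}$ are functions of $(\Delta^{[1:m-1]},G_0)$, and $\Delta^{[m]}$ is uniform and independent of this pair. Also, $W_m$ is the sum of $\hat\Delta^{[m]}$ and a function of $G_0$. By \eqref{fano},
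\begin{align}
H(W_m|W_{1:m-1},G_0)\geq I\big(\Delta^{[m]};\hat\Delta^{[m]}\,\big|\,\Delta^{[1:m-1]},G_0\big)\geq1-H\big(\Delta^{[m]}\,\big|\,\hat\Delta^{[m]}\big)\geq b_j.
\end{align}
Thus $h_{j,0}\geq b_j$.

The unwritten submodels are functions of $G_0$, so $H(W|G_k)=\sum_jM_jh_{j,k}$. Using \eqref{upload}, \eqref{redundant} and the fact that $W$ is a function of $S$, we get
\begin{align}
\sum_jM_jC_{W,j}&\geq\sum_{k=1}^K\sum_nI(S_n;G_k|G_{k-1})\geq\sum_{k=1}^K\frac Kk\,I(W;G_k|G_{k-1})\nonumber\\
&=\sum_jM_j\sum_{k=1}^K\frac Kk\,(h_{j,k-1}-h_{j,k}).
\end{align}
For each $j$, the intervals $(1-h_{j,k-1},1-h_{j,k}]$ cover $(1-b_j,1]$. On the $k$th interval we have $x>x_{k-1}$, and hence $\kappa(x)+\frac1K\geq\frac kK$. The lemma follows.
\end{IEEEproof}

\subsection{Reading Cost}

\begin{lemma}\label{read}
Fix a class $j$, and write $C=C_{R,j}$ and $a=a_j$. For every positive integer $p$, the profile \eqref{profile} satisfies
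\begin{align}
C\geq\int_0^a\frac{dx}{1-\kappa(x)}-K\varepsilon,\qquad\text{where}\quad\varepsilon=\frac{1+C}p+\frac{Cp^2}{M_{\min}}.
\end{align}
\end{lemma}

\begin{IEEEproof}
As a thought experiment, run the reading phase of time $T+1$ for this class $t=p^2$ times on the same storage $S$. The requested indices are deterministic and may differ. The reads use independent randomness, which is also independent of $(S,G_K)$. We denote all of this randomness by $F$.

\emph{Entropies that do not depend on the indices:} For a set $\mathcal T$ of reads, let $A_n^{\mathcal T}$ be the answers of database $n$. Given a value of $F$, the entropy of $A_n^{\mathcal T}$ conditioned on $G_k$ depends only on the queries sent to database $n$ in these reads. By privacy, these queries are i.i.d., with a distribution that does not depend on the indices. Hence
\begin{align}
E_k(s)=\sum_nH(A_n^{\mathcal T}|G_k,F),\qquad s=|\mathcal T|,
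\end{align}
depends only on $k$ and $s$. By submodularity, the increments $\delta_k(s)=E_k(s+1)-E_k(s)$ do not increase with $s$. Moreover, $\delta_k(0)\leq C$.

Put $d_l=(E_l(t)-E_{l+1}(t))/t\geq0$. Since $E_K(t)=0$, we have $E_k(t)=t\sum_{l=k}^{K-1}d_l$. Let $Y$ collect the answers in all $t$ reads. Applying Lemma~\ref{layers} for each value of $F$ gives, for every choice of the indices,
\begin{align}\label{lower}
H(Y|G_k,F)\geq t\sum_{l=k}^{K-1}\frac lK\,d_l.
\end{align}

\emph{Reading the written submodels:} We claim that, for $1\leq k<K$,
\begin{align}\label{claim}
P_k:=\sum_{l=k}^{K-1}\Big(1-\frac lK\Big)d_l\geq(a-x_k)^+-\varepsilon.
\end{align}
Fix $k$, and take a group $j'$ with $h_{j',k}=1-x_k$. Divide the reads into blocks $i=0,\dots,p-1$ of $p$ reads each. Let $B_i$ collect the answers in all blocks before block $i$. All reads in a block request the same index, and we choose these indices one block at a time. Since $H(B_i|F)\leq tC$,
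\begin{align}
\sum_{m\in\mathcal M_{j'}}H(W_m|G_k,B_i,F)\geq H(W_{\mathcal M_{j'}}|G_k)-tC\geq M_{j'}(1-x_k)-tC.
\end{align}
So we can choose for block $i$ an index $\theta$ with $H(W_\theta|G_k,B_i,F)\geq1-x_k-tC/M_{\min}$.

Let $A$ be the answers in any one read of this block. By \eqref{fano}, $H(W_\theta|A,F)\leq1-a$. Thus
\begin{align}
I(W_\theta;A|G_k,B_i,F)\geq r:=a-x_k-\frac{tC}{M_{\min}}.
\end{align}
Conditioning each $A_n$ only on $G_k$, $F$ and the first $ip$ answers of database $n$ gives $H(A|G_k,B_i,F)\leq\delta_k(ip)$. Hence
\begin{align}
H(A|W_\theta,G_k,B_i,F)\leq\delta_k(ip)-r.
\end{align}
As $H(W_\theta)\leq1$, the entropy of the whole block given $(G_k,B_i,F)$ is at most $1+p(\delta_k(ip)-r)$.

We have $p\delta_k(0)\leq pC$, and $p\delta_k(ip)\leq E_k(ip)-E_k((i-1)p)$ for $i\geq1$. Summing over the blocks gives
\begin{align}
H(Y|G_k,F)\leq p+pC+E_k(t)-tr.
\end{align}
Comparing with \eqref{lower} and dividing by $t$, we obtain $P_k\geq r-(1+C)/p=a-x_k-\varepsilon$. Since $P_k\geq0$, this proves \eqref{claim}.

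\emph{Reading the unwritten submodel:} Now let all $t$ reads request submodel $M$. The numbers $d_l$ do not change. The submodel $W_M$ is uniform, independent of $F$, and a function of $G_0$. For the answers $A$ in one read, \eqref{fano} and \eqref{lower} give
\begin{align}\label{static}
C\geq H(A|F)=I(W_M;A|F)+H(A|W_M,F)\geq a+H(A|G_0,F)\geq a+\frac1tH(Y|G_0,F)\geq a+\sum_{l=1}^{K-1}\frac lK\,d_l.
\end{align}

\emph{Combining the two bounds:} Let $\tau_k=\frac k{K-k}$ and $P_K=0$. Then $\frac lKd_l=\tau_l(P_l-P_{l+1})$. Summation by parts, \eqref{claim} and $\tau_{K-1}<K$ give
\begin{align}
C-a\geq\sum_{k=1}^{K-1}(\tau_k-\tau_{k-1})P_k\geq\sum_{k=1}^{K-1}(\tau_k-\tau_{k-1})(a-x_k)^+-K\varepsilon.
\end{align}
By \eqref{profile}, $\frac{\kappa(x)}{1-\kappa(x)}=\sum_{k=1}^{K-1}(\tau_k-\tau_{k-1})1_{\{x>x_k\}}$. The last sum in the display therefore equals $\int_0^a\frac\kappa{1-\kappa}\,dx$. Adding $a$ to both sides proves the lemma.
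\end{IEEEproof}

\subsection{Proof of Theorem~\ref{converse}}

We may assume that $\mu_jC_{R,j}\leq2\sum_i(\mu_i+\nu_i)$ for all $j$, since \eqref{weighted} is otherwise immediate. All implied constants below then depend only on the weights. Take $p=\lceil M^{1/3}\rceil$ and $K=\lceil M^{1/6}\rceil$. Since $M_{\min}=\Omega(M)$, the error in Lemma~\ref{read} is $K\varepsilon=O(M^{-1/6})$. The $M_j$ are proportional to the $\nu_j$ up to factors $1-O(1/M)$. Lemmas~\ref{write} and~\ref{read} thus give
\begin{align}
\sum_j\big(\mu_jC_{R,j}+\nu_jC_{W,j}\big)\geq\Big(1-O\big(\tfrac1M\big)\Big)\int_0^1\bigg(\frac{\rho}{1-\kappa}+\frac{\omega}{\kappa+\frac1K}\bigg)dx-O(M^{-1/6}).
\end{align}
The two denominators sum to $1+\frac1K$. By the Cauchy--Schwarz inequality, the integrand is at least $(\sqrt\rho+\sqrt\omega)^2/(1+\frac1K)$. This proves \eqref{weighted}.

\subsection{Necessity in Theorem~\ref{region}}

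The profiles form a convex set, which is compact in $L^1(0,1)$ by Helly's selection theorem. The functionals $\Gamma_r(\cdot,D)$ and $\Gamma_w(\cdot,D)$ are convex, and they are lower semicontinuous by Fatou's lemma.

First let there be $J<\infty$ classes. Let $\mathcal C\subset[0,\infty)^{2J}$ be the set of cost vectors that satisfy \eqref{main} for some profile. It is nonempty, closed and convex, and it is closed under increasing a coordinate. Suppose that an asymptotically achievable vector $v$ lies outside $\mathcal C$. By separation, some weight vector $w=(\mu_j,\nu_j)_j$ satisfies
\begin{align}\label{sep}
w\cdot v<\inf_{v'\in\mathcal C}w\cdot v'.
\end{align}
The weights are nonnegative, since the infimum would otherwise be $-\infty$. Increasing them does not decrease the infimum, so after a small increase we may assume that they are positive.

Apply Theorem~\ref{converse} to schemes that approach $v$, and let $q\to\infty$ and $M\to\infty$. This gives $w\cdot v\geq\int_0^1(\sqrt\rho+\sqrt\omega)^2dx$, where now $a_j=1-D_{r,j}$ and $b_j=1-D_{w,j}$ in \eqref{loads}. Define
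\begin{align}\label{sqrt}
\kappa^*(x)=\frac{\sqrt{\omega(x)}}{\sqrt{\rho(x)}+\sqrt{\omega(x)}},
\end{align}
with the value $\frac12$ where $\rho=\omega=0$. Since $\rho$ is nonincreasing and $\omega$ is nondecreasing, $\kappa^*$ is a profile. Its integrals in \eqref{main} are finite, and their weighted sum is $\int_0^1(\sqrt\rho+\sqrt\omega)^2dx$. This contradicts \eqref{sep}.

For an infinite family, the profiles that satisfy \eqref{main} for one class form a closed set. We have shown that any finitely many of these sets intersect. By compactness, they all have a common profile.

\section{Calculation of Optimum Profiles for Given Budgets}

For any positive weighting of finitely many classes, \eqref{sqrt} is an optimum profile. It remains to prove the corollaries. Write $\tau=\frac\kappa{1-\kappa}$, so that
\begin{align}\label{tau}
\Gamma_r(\kappa,D)=1-D+\int_0^{1-D}\tau\,dx,\qquad\Gamma_w(\kappa,D)=1-D+\int_D^1\frac{dx}\tau.
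\end{align}

\emph{Proof of Corollary~\ref{single}:} The intervals $(0,1-D_r)$ and $(D_w,1)$ overlap in a set of length $s=(1-D_r-D_w)^+$. Necessity follows from \eqref{tau} and the inequality $(\int\tau)(\int1/\tau)\geq s^2$ on this overlap.

For sufficiency when $s>0$, take $\kappa=0$ to the left of the overlap, $\kappa=1$ to its right, and $\tau=(C_R-1+D_r)/s$ on it. When $s=0$, take $\kappa=0$ on $(0,D_w]$ and $\kappa=1$ elsewhere.

By the inequality of arithmetic and geometric means, the total cost is at least \eqref{opt}. Equality holds with $\kappa=\frac12$ on the overlap. This profile takes only the values $0$, $\frac12$ and $1$, so Theorem~\ref{scheme} applies for even $N$.

\emph{Proof of Corollary~\ref{conjugate}:} By Theorem~\ref{region}, every achievable pair lies above the achievable pair of some profile. Hence every optimal pair comes from a profile. For the other direction, let $\kappa$ have finite curves, and let $\tilde\kappa$ be a profile whose curves are nowhere larger. It suffices to show that $\tilde\kappa=\kappa$ almost everywhere.

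Finiteness and monotonicity force both profiles to take values in $(0,1)$. By \eqref{tau}, for all $y\in[0,1]$,
\begin{align}
\int_0^y\tilde\tau\,dx\leq\int_0^y\tau\,dx,\qquad\int_y^1\frac{dx}{\tilde\tau}\leq\int_y^1\frac{dx}\tau.
\end{align}
For $\lambda>0$, the set $\{1/\tau>\lambda\}$ is an initial interval of $(0,1)$, and $\{\tau>\lambda\}$ is a final interval. Apply the first inequality to the former and the second to the latter, and integrate over $\lambda$. This gives $\int_0^1\tilde\tau/\tau\,dx\leq1$ and $\int_0^1\tau/\tilde\tau\,dx\leq1$. But $\tilde\tau/\tau+\tau/\tilde\tau\geq2$, with equality only where $\tilde\tau=\tau$. So the profiles agree almost everywhere.

Finally, for almost every $D$ we have $1/|C_R'(D)|=1-\kappa(1-D)$ and $1/|C_W'(1-D)|=\kappa(1-D)$. This is \eqref{holder}.

\emph{Proof of Corollary~\ref{universal}:} 1) Let $\kappa$ satisfy \eqref{main}. The lossless class gives
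\begin{align}
\delta\geq\int_0^1\Big(\frac1{\kappa(1-\kappa)}-4\Big)dx=\int_0^1\frac{(2\kappa-1)^2}{\kappa(1-\kappa)}\,dx\geq\int_0^1(4\kappa-2)^2dx.
\end{align}
Hence $\int_0^1|4\kappa-2|\,dx\leq\sqrt\delta$. Now integrate the inequalities $\frac1{1-\kappa}\geq2+(4\kappa-2)$ and $\frac1\kappa\geq2-(4\kappa-2)$.

2) The profile $\kappa\equiv\frac12$ has total cost $2(2-D_r-D_w)\leq2C_T^*$. Conversely, the budgets $(0,1)$ and $(1,0)$ both have $C_T^*=1$. Under a common profile, their total costs sum to at least $\int_0^1(\frac1{1-\kappa}+\frac1\kappa)\,dx\geq4$. So $\beta\geq2$.

3) Take $\kappa=\frac14$ on $(0,\frac12]$ and $\kappa=\frac34$ on $(\frac12,1)$. The total cost at $(D,D)$ is $\frac{16}3-8D$ for $D\leq\frac12$, and $\frac83(1-D)$ for $D\geq\frac12$. In both cases it equals $\frac43C_T^*(D,D)$. Conversely, under any common profile, the Cauchy--Schwarz inequality gives
\begin{align}
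8C_T\big(\tfrac12,\tfrac12\big)+C_T(0,0)\geq\int_0^{1/2}\Big(\frac9{1-\kappa}+\frac1\kappa\Big)dx+\int_{1/2}^1\Big(\frac1{1-\kappa}+\frac9\kappa\Big)dx\geq16.
\end{align}
Since $8C_T^*(\frac12,\frac12)+C_T^*(0,0)=12$, we obtain $\beta\geq\frac43$.

\end{document}
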